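# The Price of an Oracle Inequality in Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SLOPE procedure of Su, Srinath and Krishnamurthy (2020) tunes an off-policy estimator and matches the best error bound in its family up to a constant $L$. We ask what else an estimator can achieve while keeping this guarantee, and we show that the constant decides the answer. In reinforcement learning there is a threshold of order $\Lambda^d$, where $\Lambda$ is an explicit function of the discount and the overlap. Above it, the oracle inequality is compatible with a root-$n$ rate on all $d$-state MDPs. Below it, no estimator improves on the assumption-free exponent of truncated importance sampling on these MDPs. In bandits with continuous actions, exploiting smoothness of order $s$ requires a constant exponential in $s$. We determine both thresholds up to factors independent of $d$ and $s$.

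## 1 Introduction

Off-policy evaluation estimates the value of a target policy from data logged by another policy. Most estimators have a parameter that trades bias for variance, and tuning it is difficult because the bias is unobserved. Su et al. (2020) addressed this with SLOPE, a rule based on Lepski's principle. They proved an *oracle inequality*: its error is at most a constant times the smallest sum of a monotone bias bound and a confidence width. They applied it to kernel bandwidths in contextual bandits and to importance weighting horizons in reinforcement learning (RL).

Even the best member of such a family can be slow on easy problems. With $n$ trajectories, discount $\gamma$ and per-step importance weights at most $p>\gamma^{-2}$, the RL guarantee gives the rate $n^{-\beta}$, where
$$\beta=\frac{\log(1/\gamma)}{\log p}<\frac12 .$$
An MDP with few states can be evaluated at rate $n^{-1/2}$. A natural improvement would keep the oracle inequality on all instances and converge faster on the easy ones.

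In this paper we determine when this is possible. Let $L$ be the constant in the oracle inequality, and let
$$\Lambda=\frac{\gamma p-1}{\sqrt p\,(1-\gamma)}.$$
For fixed $d$, and up to logarithms in the rates, our main result is the following dichotomy. The constant $C$ does not depend on $d$.

| Constant in the oracle inequality | Best worst-case rate on $d$-state MDPs |
|---|---|
| $L\le(1-\gamma)\Lambda^d/8$ | $n^{-\beta}$ |
| $L\ge C\Lambda^d$ | $n^{-1/2}$ |

The lower bound applies to every function of the data, including those that blend estimators or fit their own models. For bandwidth selection on a grid of ratio $\alpha$, we find a similar threshold of order $\alpha^{-s/4}$ for attaining the usual rate on $s$-smooth rewards.

As a representative example, take $\gamma=0.99$, $p=2$ and failure probability $1/n$. The published guarantee for SLOPE gives $L\le400$, and the first threshold exceeds $415$ at $d=3$. So for large $n$, **every estimator with that guarantee has error at least $n^{-0.015}$, with probability at least $1/2$, on some three-state MDP**. Actions have no effect in this MDP, and averaging the logged returns would give error $O(n^{-1/2})$.

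Technically, an oracle inequality forces an estimator to stay near any member of the family whose bias the data cannot detect. We compute how large this undetectable bias can be when it is a sum of $d$ geometric sequences. The answer is a finite Blaschke product, which gives the lower and upper thresholds in both applications.

**Related work.** The closest results are those of Su et al. (2020) and of Tucker and Lee (2021), who remove an assumption and tighten the constant. Our lower bounds apply to any such refinement. The horizon family is due to Thomas and Brunskill (2016). Hu and Wager (2023) prove that a related truncation is minimax in mixing POMDPs. Dann et al. (2021) obtain root-$n$ rates in low-rank MDPs by extrapolating a linear recurrence, and we use their idea for the fast estimator in Theorem 4. These works do not determine which rates remain attainable under an oracle inequality.

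Conflicts between two guarantees are classical in adaptive estimation, and our change of measure is of the kind used by Lepski (1990) and Brown and Low (1996). The upper bound combines a bias proxy in the style of Goldenshluger and Lepski (2011) with clipping in the style of Efron and Morris (1971). The extremal calculation uses the classical Takenaka–Malmquist basis (see Walsh, 1935). To our knowledge, the thresholds are new.

## 2 Setup

We observe $n$ i.i.d. samples from an instance $\mathcal D$ and estimate a real parameter $\theta^\star=\theta(\mathcal D)$. We have estimates $\hat\theta_0,\hat\theta_1,\dots$ with means $\bar\theta_j$ and biases $b_j=\theta^\star-\bar\theta_j$. They are indexed by increasing confidence width, which reverses the order of Su et al.

Fix $\delta\in[1/n,1/16]$ and put $\ell=\log(1/\delta)$. In both applications the widths are, up to constants,
$$\mathrm{CNF}(j)=\sigma g^j,\qquad g>1 .$$
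The family is cut off at an index $M$ beyond which bias is negligible. On every instance,
$$|b_j|\le \mathrm{CNF}(M)\qquad\text{for all }j\ge M. \tag{1}$$
The smallest monotone bias bound and the oracle error are
$$\mathrm B(j)=\max_{j\le i\le M}|b_i|,\qquad \mathrm{OPT}=\min_{j\le M}\{\mathrm B(j)+\mathrm{CNF}(j)\}.$$

For $L\ge1$, a possibly randomized estimator $T$ is **$L$-competitive** if, on every instance,
$$\mathbb P\big(|T-\theta^\star|\le L\cdot\mathrm{OPT}\big)\ge1-\delta .$$
When $\delta\le1/\log n$, Theorems 2 and 3 of Su et al. show that SLOPE is $O(1)$-competitive in both applications. This restriction on $\delta$ absorbs their union bound over $O(\log n)$ indices.

## 3 General Development

**Visible bias.** Comparing estimators reveals bias through the increments $u_j=\bar\theta_{j+1}-\bar\theta_j$. Later increments are noisier, so we define
$$\mathrm{VIS}_w(k)=\Big(\sum_{0\le i<w}g^{-2i}u_{k+i}^2\Big)^{1/2},\qquad \mathrm{VIS}=\mathrm{VIS}_\infty .$$
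When $\bar\theta_j\to\theta^\star$, the bias is the unweighted sum $b_k=\sum_{i\ge0}u_{k+i}$.

Say that a sequence $u$ *has modes* $z_1,\dots,z_d$ if
$$\sum_{i\ge0}u_ix^i=\frac{N(x)}{\prod_l(1-z_lx)}$$
for a polynomial $N$ of degree less than $d$. Modes may be complex or repeated, and deleting initial terms preserves them. The basic example is $u_i=\sum_lc_lz_l^i$. Define
$$\phi(z)=\frac{|g^2-z|}{g\,|1-z|}.$$
This function increases on $[0,1)$, with $\phi(0)=g$. The next lemma says that each mode multiplies the largest ratio of bias to visible bias by $\phi$.

**Lemma 1.**

(a) *Let $u$ have $d\ge1$ modes with $|z_l|\le r_l<1$. Put $\Gamma=2\prod_l\phi(r_l)/\sqrt{g^2-1}$ and $w=\lceil\log_g\Gamma\rceil$. Then*
$$\Big|\sum_iu_i\Big|\le\Gamma\Big(\sum_{i<w}g^{-2i}|u_i|^2\Big)^{1/2}.$$

(b) *Let $z_1,\dots,z_d\in(0,1)$ have pairwise distances at least $\tau>0$, and put $\Phi=\prod_l\phi(z_l)$. There are real $c_l^*$ with $|c_l^*|\le(g/\tau)^{d-1}$ such that $u_i=\sum_lc_l^*z_l^i$ satisfies*
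$$\sum_ig^{-2i}u_i^2=1,\qquad \sum_iu_i\ge\Phi/g .$$

**The lower bound.** We need instances with prescribed modes, each close to an instance whose bias vanishes from some index on. We construct them in both applications.

**Assumption 1 (Hard family).** There are $1>z_1>\dots>z_d\ge\tau>0$ with consecutive gaps at least $\tau$, and numbers $F>0$ and $0<\varepsilon\le1/(2F)$, with the following properties.

1. For each $c\in[-\varepsilon,\varepsilon]^d$ there is an instance $\mathcal D_c$ with $u_j=\sum_lc_lz_l^j$ and $\bar\theta_j\to\theta^\star$.
2. For each such instance and each $k\ge0$, there is an instance $\mathcal D'$ with parameter $\bar\theta_k$, with zero bias at all $j\ge k$, and with
$$n\,\mathrm{KL}(\mathcal D_c\|\mathcal D')\le\ell\Big(\frac{F\cdot\mathrm{VIS}(k)}{\mathrm{CNF}(k)}\Big)^2 .$$
Here $\bar\theta_k$ and $\mathrm{VIS}(k)$ refer to $\mathcal D_c$.

**Theorem 1.** *Under Assumption 1, let $\Phi=\prod_l\phi(z_l)$ and suppose $\sigma\le2F\varepsilon(\tau/g)^{d-1}$. If $T$ is $L$-competitive with $L\le\Phi/(3gF)$, then on some $\mathcal D_c$, with probability at least $1/2$,*
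$$|T-\theta^\star|\ge\frac{\varepsilon\tau^d}{3g}\,\sigma^{\nu},\qquad \nu=\frac{\log(1/z_d)}{\log(g/z_d)} .$$

Since $\nu<1$, this error is polynomially larger than the smallest width $\sigma$.

**A matching procedure.** For an integer $w\ge1$ and $y\in\mathbb R^{M+1}$, let
$$\|y\|_w=\max_{j\le M}\Big(\sum_{i=j}^{\min(j+w,M)}\frac{y_i^2}{\mathrm{CNF}(i)^2}\Big)^{1/2}.$$

**Assumption 2 (Validity on windows).** For a known $A\ge1$, we have $\|\hat\theta-\bar\theta\|_w\le A$ with probability at least $1-\delta$ on every instance.

For $R\ge A$, define
$$\hat{\mathrm B}(j)=\min_{y:\ \|y-\hat\theta\|_w\le A}\ \max_{j\le i\le M}|y_i-y_j|,$$
$$I(j)=\big\{t:\ |t-\hat\theta_j|\le R\big(\hat{\mathrm B}(j)+\mathrm{CNF}(j)\big)\big\}.$$
Given any estimator $\tilde T$, the procedure outputs the point $T$ of $\bigcap_{j\le M}I(j)$ closest to $\tilde T$.

**Theorem 2.** *Under Assumption 2, let $\Gamma\ge1$, $G=(1-g^{-2})^{-1/2}$ and $R=(2G+8Ag)\Gamma$. Then $T$ is well defined and $3R$-competitive. Suppose also that, for some $k_0\le M$, the instance satisfies*
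$$|b_k|\le\Gamma\big(\mathrm{CNF}(k)+\mathrm{VIS}_w(k)\big)\qquad\text{for }k_0\le k\le M. \tag{2}$$
*Then, on the event in Assumption 2,*
$$|T-\theta^\star|\le\max\big\{|\tilde T-\theta^\star|,\ R\big(\mathrm{CNF}(k_0)-\mathrm{CNF}(0)\big)\big\}.$$

On the hard family of Theorem 1, Lemma 1(a) gives (2) with $k_0=0$ and $\Gamma=O(\Phi)$. A constant of order $\Phi$ therefore permits the full accuracy of any estimator there, while a sufficiently small multiple of $\Phi$ forces a slow rate. All proofs are in Appendix A.

## 4 Application 1: continuous contextual bandits

We use the setting of Theorem 2 of Su et al. Rewards lie in $[0,1]$, logged actions are uniform on $[0,1]$, and the deterministic target policy satisfies $\pi_{\mathrm T}(x)\in[h_0,1-h_0]$. For bandwidths $h_j=h_0\alpha^j$ with $\alpha\in(0,1)$, the boxcar estimators are
$$\hat\theta_j=\frac1{2nh_j}\sum_{i=1}^n\mathbf 1\{|a_i-\pi_{\mathrm T}(x_i)|\le h_j\}\,r_i(a_i).$$
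Put $f(t)=\mathbb E\,r(\pi_{\mathrm T}(x)+t)$. Then $\theta^\star=f(0)$, and $\bar\theta_j$ is the average of $f$ over $[-h_j,h_j]$. We take
$$\mathrm{CNF}(j)=\sqrt{\ell/(nh_j)},\qquad g=\alpha^{-1/2},\qquad M=\lceil\log_{1/\alpha}(n/\ell)\rceil .$$
Condition (1) holds because $\mathrm{CNF}(M)\ge1$.

**Theorem 3.** *Fix an integer $m\ge1$ and $S\ge0$, put $s=2m+2$, and let $n$ be sufficiently large. Below, $C$ depends only on $\alpha$ and $h_0$, while $c_m,C_m>0$ also depend on $m$.*

(a) *Suppose $L\le(1-\sqrt\alpha)\,\alpha^{-m/2}/21$. For every $L$-competitive estimator there is an instance, with $f$ a polynomial of degree at most $2m$, on which its error is at least*
$$c_m(\ell/n)^{2m/(4m+1)}$$
*with probability at least $1/2$.*

(b) *Suppose $\delta\le1/\log n$. There is a $C\alpha^{-m/2}$-competitive estimator whose error, whenever $|f^{(s)}|\le S$ on $[-h_0,h_0]$, is at most*
$$C_m\Big(S^{1/(2s+1)}(\ell/n)^{s/(2s+1)}+\sqrt{\ell/n}\Big)$$
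*with probability at least $1-\delta$.*

The polynomials in (a) belong to every class in (b). So the smallest oracle constant compatible with the usual exponent $s/(2s+1)$ is $\Theta(\alpha^{-s/4})$, with implied constants independent of $s$. Each additional two orders of smoothness multiply the required constant by $\alpha^{-1/2}$.

## 5 Application 2: reinforcement learning

An instance generates trajectories $x_1,a_1,r_1,x_2,\dots$ with rewards in $[0,1]$. The known policies act on $x_h$ and satisfy $\pi_{\mathrm T}(a\mid x)\le p\,\pi_{\mathrm L}(a\mid x)$. We observe $n$ trajectories under $\pi_{\mathrm L}$ and estimate
$$\theta^\star=\mathbb E_{\pi_{\mathrm T}}\sum_{h\ge1}\gamma^{h-1}r_h .$$
Write $V_{\max}=1/(1-\gamma)$. We use infinite trajectories for convenience, since stopping after $\lceil\log n/\log(1/\gamma)\rceil$ steps changes the value by at most $V_{\max}/n$.

The law of $(r_h,x_{h+1})$ may depend on the whole history. This allows the state aliasing found in the Hybrid and Graph-POMDP experiments of Su et al. Their Theorem 3 covers these instances by taking the history as the state.

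Fix a direct model $v$ with values in $[0,V_{\max}]$. Let $\rho_h$ be the product of the first $h$ importance weights, with $\rho_0=1$. The partial importance weighting estimator $\hat\theta_j$ is the sample average of
$$Z_j=\sum_{h=1}^j\gamma^{h-1}\rho_hr_h+\gamma^j\rho_j\,v(x_{j+1}).$$
We assume $\gamma^2p>1$, so that the variance bound grows geometrically, and take
$$g=\gamma\sqrt p,\qquad \sigma=V_{\max}\sqrt{\ell/n},\qquad M=\lceil\log_p(n/\ell)\rceil .$$
Since $|b_j|\le V_{\max}\gamma^j$, condition (1) holds, and on every instance
$$\mathrm{OPT}\le2\,\mathrm{CNF}(M)\le2\sqrt p\,V_{\max}(\ell/n)^\beta. \tag{3}$$

A *$d$-state instance* is a time-homogeneous MDP with $d$ states, or a time-homogeneous POMDP with $d$ hidden states. Its increments have $d$ modes of modulus at most $\gamma$. The base of the threshold is therefore $\phi(\gamma)=\Lambda$.

**Theorem 4.**

(a) *Let $n\ge n_0(\gamma,p)$, $1\le d\le\sqrt{\log n}$ and $L\le(1-\gamma)\Lambda^d/8$. There are policies and a constant direct model for which every $L$-competitive estimator has error at least*
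$$n^{-\beta}/(\log n)^{3d}$$
*with probability at least $1/2$ on some fully observed $d$-state MDP. Actions affect neither rewards nor transitions in this MDP.*

(b) *Let $n\ge n_0(\gamma,p,d)$ and $\delta\le1/\log n$, and fix any policies and direct model. For every estimator $\tilde T$ there is a $C\Lambda^d$-competitive estimator $T$, with $C=C(\gamma,p)$, such that on each $d$-state instance*
$$|T-\theta^\star|\le|\tilde T-\theta^\star|$$
*with probability at least $1-\delta$. For a suitable $\tilde T$, the right side is $O_{\gamma,p,d}(\sqrt{\ell/n})$ on the same event.*

By (3), the oracle inequality alone already gives the exponent in (a). Below the threshold, restricting to $d$ states thus brings no polynomial gain. Equivalently, the number of states that an estimator can exploit is $\log L/\log\Lambda+O_{\gamma,p}(1)$.

Part (a) also covers weaker guarantees. If $L$ is polylogarithmic in $n$, then $d=O(\log\log n)$ states force error $n^{-\beta-o(1)}$. By Markov's inequality with $\delta=1/16$, the same holds for mean squared error oracle inequalities with polylogarithmic factors.

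## 6 Discussion

The constant in an oracle inequality determines how much bias correction an estimator can perform. We computed this limit, up to factors independent of model size, for both applications of SLOPE.

The results are minimax statements for large $n$, and the hard instances depend on $n$. In RL they concern the guarantee for a given direct model. Refitting that model can give a faster rate, but it also changes the benchmark in the oracle inequality. The two RL thresholds differ by a factor $8C/(1-\gamma)$, and we leave the exact prefactor open.

## Appendix A: Proofs

### A.1 Proofs for Section 3

**Proof of Lemma 1.** Write $\|u\|^2=\sum_ig^{-2i}|u_i|^2$, $a_l=z_l/g$ and $\psi(x)=\sum_iu_i(x/g)^i$. Then $\|u\|$ is the normalized $L^2$ norm of $\psi$ on the unit circle, and $\sum_iu_i=\psi(g)$. The function $\psi$ lies in the $d$-dimensional space of functions $N(x)/\prod_l(1-a_lx)$ with $\deg N<d$. This space contains
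$$e_l(x)=\frac{\sqrt{1-|a_l|^2}}{1-a_lx}\prod_{k<l}\frac{x-\bar a_k}{1-a_kx},\qquad l=1,\dots,d .$$

These functions form an orthonormal basis. Each factor in the product has modulus one on the circle, so $e_l$ has norm one. For $k<l$, cancel the common factors in $\langle e_l,e_k\rangle$. Taking the inner product with $1/(1-a_kx)$ evaluates a function at $\bar a_k$, and the remaining part of $e_l$ vanishes there.

Expanding the squares gives
$$\phi(z)^2-1=\frac{(g^2-1)(1-|z|^2/g^2)}{|1-z|^2}.$$
It follows that $\phi(z)\le\phi(|z|)$ and that
$$|e_l(g)|^2=\frac{\phi(z_l)^2-1}{g^2-1}\prod_{k<l}\phi(z_k)^2. \tag{4}$$

*Part (a).* The sum of (4) telescopes to $(\prod_l\phi(z_l)^2-1)/(g^2-1)\le\Gamma^2/4$. By Cauchy–Schwarz,
$$\Big|\sum_iu_i\Big|\le\frac\Gamma2\|u\|. \tag{5}$$
For $|x|=1$, the sequence $(u_ix^i)$ has the same norm as $u$ and has modes $z_lx$. So (5) also bounds $|\sum_iu_ix^i|$, and Parseval's identity gives $\sum_i|u_i|^2\le\Gamma^2\|u\|^2/4$. Since $g^w\ge\Gamma$,
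$$\sum_{i\ge w}g^{-2i}|u_i|^2\le\|u\|^2/4 .$$
Hence $\|u\|\le2(\sum_{i<w}g^{-2i}|u_i|^2)^{1/2}$. Substituting this into (5) proves (a).

*Part (b).* Take $\psi=e_d$, so that $\|u\|=1$. Partial fractions of $e_d(gx)$ give $u_i=\sum_lc_l^*z_l^i$, where
$$c_l^*=\sqrt{1-a_d^2}\ \frac{\prod_{k<d}(g-a_kz_l)}{\prod_{k\ne l}(z_l-z_k)} .$$
Thus $|c_l^*|\le(g/\tau)^{d-1}$. Since $\phi(z_d)\ge g$, we have $(\phi(z_d)^2-1)/(g^2-1)\ge\phi(z_d)^2/g^2$. As $e_d(g)>0$, equation (4) gives $e_d(g)\ge\Phi/g$. ∎

**Proof of Theorem 1.**

*Choosing the instance.* Put $t=2F\varepsilon(\tau/g)^{d-1}$, so that $\sigma\le t\le1$. Let $k\ge0$ be the largest integer with $\sigma(g/z_d)^k\le t$. With $c^*$ from Lemma 1(b), set
$$c_l=\frac{\mathrm{CNF}(k)}{2F}\,c_l^*z_l^{-k}.$$
Then $|c_l|\le\frac t{2F}(g/\tau)^{d-1}=\varepsilon$. On $\mathcal D_c$,
$$\mathrm{VIS}(k)=\frac{\mathrm{CNF}(k)}{2F},\qquad b_k\ge\frac{\Phi}{2gF}\,\mathrm{CNF}(k).$$
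In particular $b_k\ge\frac32L\cdot\mathrm{CNF}(k)>\mathrm{CNF}(k)$, so (1) implies $k<M$.

*Changing the measure.* Let $\mathcal D'$ be given by Assumption 1, so that $n\,\mathrm{KL}(\mathcal D_c\|\mathcal D')\le\ell/4$. Its parameter is $\bar\theta_k$ and its oracle error is at most $\mathrm{CNF}(k)$. Therefore the event
$$E=\{|T-\bar\theta_k|>L\cdot\mathrm{CNF}(k)\}$$
has probability at most $\delta$ under $\mathcal D'$. The data processing inequality gives $\ell/4\ge\ell\,\mathbb P_{\mathcal D_c}(E)-\log2$. Since $\ell\ge4\log2$, we get $\mathbb P_{\mathcal D_c}(E)\le1/2$. Outside $E$, the error on $\mathcal D_c$ is at least
$$b_k-L\cdot\mathrm{CNF}(k)\ge\frac{\Phi}{6gF}\,\mathrm{CNF}(k). \tag{6}$$

*Computing the rate.* Maximality of $k$ gives $\mathrm{CNF}(k)>tz_d^{k+1}/g$. Also $z_d^k=(g/z_d)^{-k\nu}\ge(\sigma/t)^\nu\ge\sigma^\nu$. Using $\Phi\ge g^d$ and $z_d\ge\tau$, the right side of (6) is at least $\varepsilon\tau^d\sigma^\nu/(3g)$. ∎

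**Proof of Theorem 2.**

*The intervals intersect.* For $j<i$, the vector attaining $\hat{\mathrm B}(j)$ shows that
$$|\hat\theta_i-\hat\theta_j|\le\hat{\mathrm B}(j)+A\,\mathrm{CNF}(j)+A\,\mathrm{CNF}(i).$$
Since $R\ge A\ge1$, the intervals intersect pairwise. They therefore have a common point.

*The oracle inequality.* From now on, work on the event in Assumption 2. The vector $\bar\theta$ is feasible, so $\hat{\mathrm B}(j)\le2\mathrm B(j)$. For every $j$ we have $T\in I(j)$, and hence
$$|T-\theta^\star|\le(1+2R)\mathrm B(j)+(A+R)\mathrm{CNF}(j)\le3R\big(\mathrm B(j)+\mathrm{CNF}(j)\big).$$

*Accuracy under (2).* Fix $j$ and put $k=\max(j,k_0)$. Let $y$ attain $\hat{\mathrm B}(j)$ and let $\zeta=\bar\theta-y$, so that $\|\zeta\|_w\le2A$. For $k\le i<M$,
$$|u_i|\le2\hat{\mathrm B}(j)+|\zeta_i|+|\zeta_{i+1}|.$$
For $i\ge M$, condition (1) gives $|u_i|\le2\,\mathrm{CNF}(M)$. Using $g^{k-i}=\mathrm{CNF}(k)/\mathrm{CNF}(i)$ and the triangle inequality,
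$$\mathrm{VIS}_w(k)\le2G\hat{\mathrm B}(j)+\big(2A(1+g)+2G\big)\mathrm{CNF}(k).$$
Combining this with (2) and the choice of $R$,
$$\begin{aligned}|\theta^\star-\hat\theta_j|&\le|b_k|+|\zeta_k|+|y_k-y_j|+|y_j-\hat\theta_j|\\&\le|b_k|+\hat{\mathrm B}(j)+3A\,\mathrm{CNF}(k)\\&\le R\big(\hat{\mathrm B}(j)+\mathrm{CNF}(k)\big).\end{aligned}$$
So the distance from $\theta^\star$ to each $I(j)$ is at most $R(\mathrm{CNF}(k_0)-\mathrm{CNF}(0))$. The distance to their nonempty intersection $J$ is the largest of these distances. Finally, projection onto an interval satisfies $|T-\theta^\star|\le\max\{|\tilde T-\theta^\star|,\operatorname{dist}(\theta^\star,J)\}$. ∎

The next lemma verifies Assumption 2 in both applications, with $A$ independent of $w$.

**Lemma 2.** *Let $\hat\theta_j$ be the sample average of $Z_j$. Suppose $|Z_j|\le D\sum_{h=0}^jg^h\omega_h$, where for some $q>1$*
$$0\le\omega_h\le q^h,\qquad \mathbb E\,\omega_h\omega_{h'}\le q^{-|h-h'|}.$$
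*If $q^M\le q\sqrt{n/\ell}$ and $2(M+1)5^{w+1}\le\delta^{-2}$, then with probability at least $1-\delta$,*
$$\|\hat\theta-\bar\theta\|_w\le C(g,q)\,\frac{D\sqrt{\ell/n}}{\sigma}.$$

*Proof.* Fix a unit vector $x$ supported on one window and let $Y=D^{-1}\sum_jx_jg^{-j}Z_j$. Then $|Y|\le\sum_{h\le M}y_h\omega_h$, where $y_h=\sum_{j\ge h}|x_j|g^{h-j}$. Young's inequality gives $\|y\|_2\le g/(g-1)$. Moreover,
$$\mathbb EY^2\le\frac{q+1}{q-1}\|y\|_2^2,\qquad \|Y\|_\infty\le\frac{q^M\|y\|_2}{\sqrt{1-q^{-2}}}.$$
By Bernstein's inequality, with probability at least $1-2\delta^3$ the sample average of $Y$ is within
$$\sqrt{6\ell\,\mathbb EY^2/n}+4\ell\|Y\|_\infty/n=O_{g,q}\big(\sqrt{\ell/n}\big)$$
of its mean. Each window's unit sphere has a $1/2$-net of size at most $5^{w+1}$, and a Euclidean norm is at most twice the largest inner product with the net. A union bound over the $M+1$ nets completes the proof. ∎

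The second condition of Lemma 2 holds for large $n$ when $w$ is fixed, $M=O(\log n)$ and $\delta\le1/\log n$. We will also use
$$\mathrm{KL}\big(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(y)\big)\le\frac{(x-y)^2}{y(1-y)}\le6(x-y)^2\qquad\text{for }y\in[\tfrac14,\tfrac34]. \tag{7}$$

### A.2 Proofs for Section 4

Let $z_l=\alpha^{2l}$ for $1\le l\le m$. Then $\phi(z_l)=g(1-\alpha^{2l+1})/(1-\alpha^{2l})$. Bounding $1-\alpha^{2l+1}$ by $1-\alpha^{2l+2}$ and telescoping gives
$$g^m\le\Phi\le g^m/(1-\alpha^2). \tag{8}$$

**Proof of Theorem 3(a).**

*The hard family.* Use one context, target action $1/2$, and rewards $r(1/2+t)=\mathbf 1\{U\le f(t)\}$ with $U$ uniform on $[0,1]$. Take
$$f(t)=\frac12-\sum_{l=1}^m\frac{(2l+1)c_l}{1-z_l}\Big(\frac t{h_0}\Big)^{2l}.$$
Then $\bar\theta_j=\frac12-\sum_lc_lz_l^j/(1-z_l)$, so $u_j=\sum_lc_lz_l^j$ and $\bar\theta_j\to f(0)$. Set $F=7/(g-1)$. Choose $\varepsilon\le1/(2F)$, depending only on $m,\alpha,h_0$, such that $|f-\frac12|\le\frac1{12}$ on $[-\frac12,\frac12]$ whenever all $|c_l|\le\varepsilon$.

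*The alternative.* The average of $f$ on the shell $\{h_{i+1}<|t|\le h_i\}$ is $\bar\theta_i-u_i/(g^2-1)$. For each $i\ge k$, subtract from $f$ on this shell the constant
$$\eta_i=\sum_{j=k}^{i-1}u_j-\frac{u_i}{g^2-1},$$
and set the value at $t=0$ to $\bar\theta_k$. Each of these shells now has average $\bar\theta_k$. The new instance thus has parameter $\bar\theta_k$ and zero bias at all $j\ge k$.

Each $\eta_i$ is a difference of two averages of $f$, so $|\eta_i|\le1/6$ and the new means lie in $[\frac14,\frac34]$. Young's inequality gives
$$\Big(\sum_{i\ge0}g^{-2i}\eta_{k+i}^2\Big)^{1/2}\le\Big(\frac1{g-1}+\frac1{g^2-1}\Big)\mathrm{VIS}(k)\le\frac{2\,\mathrm{VIS}(k)}{g-1}.$$
Shell $k+i$ has length at most $2h_kg^{-2i}$. By (7),
$$n\,\mathrm{KL}\le\frac{48\,nh_k\mathrm{VIS}(k)^2}{(g-1)^2}\le\ell\Big(\frac{F\cdot\mathrm{VIS}(k)}{\mathrm{CNF}(k)}\Big)^2 .$$

*Conclusion.* Assumption 1 holds with $d=m$ and with $\varepsilon,\tau$ independent of $n$. By (8), $\Phi/(3gF)\ge(1-\sqrt\alpha)\alpha^{-m/2}/21$. Theorem 1 applies for large $n$, with $\sigma=\sqrt{\ell/(nh_0)}$ and $\nu=4m/(4m+1)$. ∎

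**Proof of Theorem 3(b).** Take $\Gamma$ and $w$ from Lemma 1(a) with $r_l=z_l$. Apply Lemma 2 with
$$q=g,\qquad D=\frac1{2h_0},\qquad \omega_j=g^j\mathbf 1\{|a-\pi_{\mathrm T}(x)|\le h_j\}.$$
Its moment condition holds because $\mathbb E\,\omega_i\omega_j=2h_0g^{-|i-j|}$ and $h_0\le1/2$. So Assumption 2 holds with $A=A(\alpha,h_0)$. By (8), the procedure of Theorem 2 is $C\alpha^{-m/2}$-competitive.

If $|f^{(s)}|\le S$, Taylor's theorem gives
$$b_j=-\sum_{l=1}^m\frac{f^{(2l)}(0)h_0^{2l}}{(2l+1)!}z_l^j+\epsilon_j,\qquad|\epsilon_j|\le Sh_j^s .$$
The remainders change $\mathrm{VIS}_w(k)$ by at most $2GSh_k^s$. Applying Lemma 1(a) to the increments of the main sum yields
$$|b_k|\le\Gamma\big(\mathrm{VIS}_w(k)+3GSh_k^s\big).$$
Thus (2) holds with $k_0$ the least index satisfying $3GSh_k^s\le\mathrm{CNF}(k)$. For large $n$ we have $k_0+m\le M$, and minimality gives
$$\mathrm{CNF}(k_0)\le\max\big\{\sigma,\ g(3GS)^{1/(2s+1)}(\ell/n)^{s/(2s+1)}\big\}.$$

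For $\tilde T$, use Richardson extrapolation:
$$\tilde T=\sum_{i=0}^m\xi_i\hat\theta_{k_0+i},\qquad\text{where }\sum_i\xi_ix^i=\prod_l\frac{x-z_l}{1-z_l}.$$
The weights sum to one and cancel all $m$ modes. On the event in Assumption 2,
$$|\tilde T-\theta^\star|\le\sum_i|\xi_i|\big(Sh_{k_0}^s+Ag^m\mathrm{CNF}(k_0)\big)=O_{m,\alpha,h_0}\big(\mathrm{CNF}(k_0)\big).$$
Theorem 2 completes the proof. ∎

### A.3 Proofs for Section 5

Importance weighting gives
$$u_j=\gamma^j\,\mathbb E_{\pi_{\mathrm T}}\big[r_{j+1}+\gamma v(x_{j+2})-v(x_{j+1})\big], \tag{9}$$
and $\bar\theta_j\to\theta^\star$ on every instance.

**Proof of Theorem 4(a).**

*The hard family.* There are two actions. The target always plays action 1, and the logger plays it with probability $1/p$. Let $v\equiv V_{\max}/2$ and
$$\lambda_l=1-\frac{l-1}{\log^2n},\qquad z_l=\gamma\lambda_l,\qquad \tau=\frac{\gamma}{\log^2n},\qquad \varepsilon=\frac{1-\gamma}{16d}.$$
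The initial state is uniform on $\{1,\dots,d\}$. Under either action, state $l$ persists with probability $\lambda_l$ and otherwise moves to state 1. Rewards are Bernoulli, with mean $\frac12+c_1$ in state 1 and $\frac12+c_1+dc_l$ in state $l\ge2$.

For $|c_l|\le\varepsilon$, these means are within $1/8$ of $1/2$. Since $\mathbb P(x_{j+1}=l)=\lambda_l^j/d$ for $l\ge2$, equation (9) gives $u_j=\sum_lc_lz_l^j$. In particular $|\gamma^{-j}u_j|\le1/16$.

*The alternative.* For every $j\ge k$, subtract $\gamma^{-j}u_j$ from the mean of $r_{j+1}$ whenever $a_1=\dots=a_{j+1}=1$. All means remain in $[\frac14,\frac34]$. The target policy always triggers this change, so the increments from $k$ onward become zero, while $\bar\theta_k$ is unchanged. The new instance therefore has value $\bar\theta_k$ and zero bias at all $j\ge k$.

States and actions have the same law in both instances, and rewards are independent given them. The logger triggers the change at step $j+1$ with probability $p^{-j-1}$. By (7),
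$$n\,\mathrm{KL}\le\frac{6n}p\sum_{j\ge k}g^{-2j}u_j^2=\ell\Big(\frac{F\cdot\mathrm{VIS}(k)}{\mathrm{CNF}(k)}\Big)^2,\qquad F=V_{\max}\sqrt{6/p}.$$
Since $2F\varepsilon\le1$, Assumption 1 holds.

*Conclusion.* All limits below are uniform over $d\le\sqrt{\log n}$. The function $\log\phi$ is Lipschitz on $[0,\gamma]$, so $\log(\Lambda^d/\Phi)=O(d^2/\log^2n)=o(1)$. As $3\sqrt6<8$, for large $n$
$$\frac{\Phi}{3gF}=\frac{(1-\gamma)\Phi}{3\sqrt6\,\gamma}\ge\frac{(1-\gamma)\Lambda^d}8\ge L .$$
Also $2F\varepsilon(\tau/g)^{d-1}=n^{-o(1)}\ge\sigma$, so Theorem 1 applies. Here $\nu=2\beta+O(d/\log^2n)$ and $\sigma\ge n^{-1/2}$, which give $\sigma^\nu\ge n^{-\beta}/2$ for large $n$. The error is therefore at least
$$\frac{1-\gamma}{96\,gd}\Big(\frac{\gamma}{\log^2n}\Big)^dn^{-\beta}\ge\frac{n^{-\beta}}{(\log n)^{3d}}$$
for $n\ge n_0(\gamma,p)$. ∎

**Proof of Theorem 4(b).**

*The oracle inequality.* Take $\Gamma=2\Lambda^d/\sqrt{g^2-1}$ and $w=\lceil\log_g\Gamma\rceil$. The weights $\rho_h\le p^h$ form a martingale of mean one, so $\mathbb E\rho_h\rho_{h'}=\mathbb E\rho_h^2\le p^h$ for $h\le h'$. Lemma 2 therefore applies with
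$$q=\sqrt p,\qquad\omega_h=\rho_hp^{-h/2},\qquad D=V_{\max}/\gamma .$$
Assumption 2 holds with $A=A(\gamma,p)$, and the procedure of Theorem 2 is $C\Lambda^d$-competitive.

*Accuracy on $d$-state instances.* Let $P$ be the transition matrix of the possibly hidden state under $\pi_{\mathrm T}$, and let $\mu$ be its initial law. By (9), $u_j=\mu^\top(\gamma P)^j\chi$ for some $\chi\in\mathbb R^d$. The generating function is $\mu^\top(I-\gamma xP)^{-1}\chi$. By Cramer's rule, $u$ has as modes the $d$ eigenvalues of $\gamma P$, all of modulus at most $\gamma$. Lemma 1(a) gives (2) with $k_0=0$. Hence $|T-\theta^\star|\le|\tilde T-\theta^\star|$ on the event in Assumption 2.

*A root-$n$ choice of $\tilde T$.* Let $\Gamma'$ and $w'$ be the constants of Lemma 1(a) for $2d$ modes of modulus at most $\gamma$. For large $n$ we have $w'\le M$. Call a real sequence $y$ *plausible* if its increments have $d$ modes of modulus at most $\gamma$ and $|y_j-\hat\theta_j|\le A\,\mathrm{CNF}(j)$ for $j\le w'$. Let $\tilde T$ be the supremum of $\lim_jy_j$ over plausible sequences, or $0$ if there are none.

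If $y$ and $y'$ are plausible, the increments of $y-y'$ have $2d$ modes. For $j<w'$, the $j$th increment is at most $2A(1+g)\sigma g^j$ in absolute value. Lemma 1(a) gives
$$\big|\lim_jy_j-\lim_jy'_j\big|\le2A\sigma\big(1+(1+g)\Gamma'\sqrt{w'}\big).$$
On the event in Assumption 2, the sequence $\bar\theta$ is plausible and has limit $\theta^\star$. The same bound thus holds for $|\tilde T-\theta^\star|$. ∎

**The example in Section 1.** Run SLOPE on horizons $0,\dots,M$, and put $\Delta=\log(2(M+1)/\delta)$. Sum the geometric series in the confidence function of Su et al. and use $p^j\le pn/\ell$. Their width at horizon $j\le M$ is then at most
$$\Big(\sqrt{\frac{6p\Delta}{(g^2-1)\ell}}+\frac{2p^{3/2}\Delta}{(\gamma p-1)\ell}\Big)\mathrm{CNF}(j).$$
For $\gamma=0.99$, $p=2$, $\delta=1/n$ and large $n$, we have $\Delta\le2\ell$, and the factor in parentheses is below $16.6$. Their oracle constant is $6(2+\gamma p)=23.88$, so their guarantee implies $400$-competitiveness. On the other side, $(1-\gamma)\Lambda^3/8>415$ and $\beta<0.0146$. Theorem 4(a) with $d=3$ gives the stated example.
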